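\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\X}{\bm{X}}
\newcommand{\w}{\bm{w}}
\newcommand{\h}{\bm{h}}
\newcommand{\s}{\bm{s}}
\allowdisplaybreaks

\title{Depth Hierarchy of Unmasked Transformers: Exact Number of Layers for Walk Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an unconditional depth hierarchy for softmax Transformers without a causal mask, on numerical tokens. The task is permutation invariant: given a list of $n$ weighted edges, decide whether the total weight of all walks of length $k$ exceeds a threshold. A Transformer of width $12$ solves it with $\lfloor k/2\rfloor+1$ layers. For fixed $k$, a Transformer with fewer attention layers needs width $\Omega(n^{1/k^2})$ to do noticeably better than guessing. The lower bound allows arbitrary positional encodings, exponentially large weights, and feed-forward networks of polynomial size and any fixed depth. The inputs are $O(\log n)$-bit numbers, with a constant depending on these resources. We also obtain column-symmetric polynomials for which removing one layer raises the width needed for high accuracy from linear to exponential in the token dimension.
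\end{abstract}

\maketitle

\section{Introduction}

The Transformer \cite{Vas17} applies the same parameters to every token, so its size need not grow with the length $n$ of the input. Transformers are universal approximators \cite{Yun20}, even with a single attention layer \cite{Kaj24}. Universality, however, does not say which functions have \emph{small} Transformers, or why more than one attention layer should be used.

Takeshita and Imaizumi \cite{Tak25} studied efficiency for column-symmetric polynomials of degree $s$ on $[0,1]^{d\times n}$. Their network uses attention once and has size independent of $n$, but its width is of order $(2d)^s$. They ask how this cost can be reduced. The resource that their construction leaves unused is further attention layers. This leads to a basic question: can one more attention layer achieve what only a very large width could achieve without it?

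For causally masked Transformers, Chen, Peng and Wu \cite{Che24} proved that it can. Their argument depends on the mask. They also showed that polynomial lower bounds for deep unmasked Transformers on Boolean inputs would settle open problems in circuit complexity. We know of no earlier unconditional separation of consecutive depths that holds for unmasked softmax Transformers at every depth.

In this paper we prove such a separation for numerical tokens, the setting of approximation theory. We consider the total weight of the walks of length $k$ in a weighted graph. The least depth at which a narrow Transformer can compare this quantity with a threshold is exactly $\lfloor k/2\rfloor+1$. In particular, for every $L$ there is a Transformer of depth $L+1$ and width $12$ whose output cannot be predicted at depth $L$ below width $n^{\Omega(1/L^2)}$. The upper bound uses a standard Transformer, while the lower bound holds for a much larger class. The precision of the inputs must be large relative to the feed-forward networks, a point we discuss in Section~\ref{sec:disc}.

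The proof studies the Hessian of the decision boundary. We attach a short record to each token, consisting mainly of its hidden states and back-propagated gradients. For depth $L\ge2$, each relevant Hessian entry is a sum of terms that involve at most $2L-3$ records outside a small common set. This holds however dense the attention is. For the walk polynomial of a butterfly graph, the same entry is a product of $k-2$ edge weights. A dimension count shows that the two descriptions are incompatible when $2L-3<k-2$ and the records are short. Finally, real algebraic geometry shows that a classifier with any noticeable advantage has a point at which its decision boundary has nearly the correct derivatives.

\subsection{Related Works}

\subsubsection{Depth Separation for Transformers}
One layer was separated from two in \cite{San24a}, and for real inputs in \cite{Yu26}. The lower bound of \cite{Che24} is $n^{2^{-4L}}$ for causal Transformers of depth $L$ with bounded precision and arbitrary feed-forward maps. Depth separations are also known for masked Transformers of fixed precision \cite{Yan25}, and for attention without softmax or activations \cite{Lev20}. For deep unmasked Transformers, the depth lower bounds of \cite{Mer23,San24b} rely on conjectures in complexity theory. Dooley et al.\ \cite{Doo26} prove unconditional limitations of real-valued Transformers by counting connected components, but these do not distinguish one depth from the next.

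\subsubsection{Efficiency of Symmetric Networks}
The construction of \cite{Tak25} uses attention only to sum over the columns. Zweig and Bruna \cite{Zwe22} separate such sum pooling from pairwise interaction when the activations are analytic. Bhattacharyya \cite{Bha26} gives a related separation for noisy symmetric circuits and leaves lower bounds for the pairwise level open. We separate every number of rounds of pairwise interaction from the next.

\subsubsection{Origins of the Techniques}
The dimension of the span of products of matrix entries is the measure of Shoup and Smolensky \cite{Sho97}. Raz \cite{Raz10} applied a related argument to partial derivatives of bounded-depth arithmetic circuits. Taylor coefficients were used for network lower bounds in \cite{Rol18,Zwe22}, and layerwise counting of polynomial pieces in \cite{Tel16}. Lemma~\ref{lem:curve} is a variant of the derivative estimates for algebraic curves in \cite{Yom87,Bom89}. Linearizing softmax by means of a dominant term in its denominator is also known; see \cite{Gia23}. The main new ingredient here is the description of the Hessian in Lemma~\ref{lem:hess}, which is tight enough to detect a single layer.

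\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\star=n+1$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. A \emph{spline} is a continuous function on $\R$ with finitely many polynomial pieces. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants, and in the proofs $O(\cdot)$ hides only absolute constants.

\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the networks and the task, and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} reduces them to four propositions, which are proved in Sections~\ref{sec:upper}--\ref{sec:cross} and combined in Section~\ref{sec:combine}. Section~\ref{sec:disc} discusses the hypotheses. The appendix contains two elementary facts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural Networks and Transformers}
A Transformer receives a matrix $\X=(\bm x_1,\dots,\bm x_n)\in\R^{d\times n}$ and a scalar $t$. It acts on the data columns $(\bm x_i,1,0)$, $i\in[n]$, and on a readout column $(\bm 0,0,t)$ with index $\star$. When $t$ is not needed, we set $t=0$.

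\begin{defi}[Standard Transformer]
An \emph{attention layer} maps $(\h_i)_{i\le n+1}$ to
\begin{equation}\label{eq:attn}
\h_i+\sum_{\text{heads}}\bm W_O\,\frac{\sum_j e^{z_{ij}}\bm W_V\h_j}{\sum_j e^{z_{ij}}},
\qquad z_{ij}=\langle \bm W_Q\h_i,\bm W_K\h_j\rangle,
\end{equation}
where each head has its own matrices. The \emph{value dimension} of the layer is the total number of rows of its matrices $\bm W_V$. A \emph{standard Transformer} of depth $L$ consists of an affine embedding and $L$ blocks. Each block is an attention layer followed by the column-wise map $\h\mapsto\h+\bm W_2\ReLU(\bm W_1\h+\bm b_1)+\bm b_2$. The output $\TF(\X,t)$ is one coordinate of the readout column. The \emph{width} is the maximum of the embedding, key, value and hidden dimensions.
\end{defi}

This is the architecture of \cite{Tak25}, with an embedding added. It has no mask and no positional encoding. Our lower bounds hold for a larger class, whose resources other than depth and width are governed by one integer $A\ge1$.

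\begin{defi}[Bounded feed-forward network]
A function $\rho:\R\to\R$ is \emph{$A$-admissible} if it is $A$-Lipschitz, $|\rho(0)|\le A$, and for every integer $T\ge2$ it is within $2^{-T}$ on $[-2^T,2^T]$ of a spline with at most $T^A$ pieces of degree at most $T^A$.

An \emph{$A$-bounded FNN} is a circuit of depth at most $A$ with at most $n^A$ units. Each unit is an affine function of earlier values with coefficients bounded by $2^{n^A}$, a product of two earlier values, or an $A$-admissible function of an earlier value.
\end{defi}

Once $A$ exceeds an absolute constant $A_0$, these networks can use ReLU, sigmoid, tanh, GELU and SiLU activations, gated units, and layer normalization with a stabilizing constant (Lemma~\ref{lem:adm}).

\begin{defi}[General Transformer]\label{def:general}
The class $\cT_A(L,m)$ consists of Transformers with $L$ attention layers, with embedding and value dimensions at most $m$, and with the following additional freedom.
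\begin{itemize}
\item The embedding and the feed-forward layers are arbitrary $A$-bounded FNNs, which may differ from column to column.
\item The scores of a head are $z_{ij}=\langle\h_i,\bm W_{ij}\h_j\rangle+b_{ij}$, with parameters that may depend on the pair $(i,j)$.
\item For each head and each $i$, the sums over $j$ in \eqref{eq:attn} may be restricted to any prescribed nonempty set.
\end{itemize}
All attention parameters are bounded by $2^{n^A}$ in absolute value. Arithmetic is exact.
\end{defi}

Thus $\cT_A(L,m)$ covers absolute, relative and rotary positional encodings, and every mask. For this class we call $m$ the width. It does not limit the hidden size of the FNNs.

\subsection{Walk Polynomials}\label{sec:walk}

\begin{defi}
An \emph{edge list} is a matrix with columns $\bm x_i=(u_i,u_i^2,v_i,v_i^2,w_i)$, where $u_i,v_i\in[2n]$ and $w_i\in[0,1]$. Column $i$ represents an edge from $u_i$ to $v_i$ of weight $w_i$. The total weight of the walks of length $k$ is
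\[
W_k(\X)=\sum_{i_1,\dots,i_k\in[n]}w_{i_1}\cdots w_{i_k}\prod_{\ell=1}^{k-1}\mathbf 1[v_{i_\ell}=u_{i_{\ell+1}}].
\]
\end{defi}

Equivalently, $W_k$ is the sum of the entries of the $k$-th power of the weighted adjacency matrix. It is invariant under permutations of the columns.

The lower bound uses one fixed graph. Let $n\ge k\ge3$ and put
\[
q=k-2,\qquad r=\lfloor (n/k)^{1/(k-1)}\rfloor,\qquad N=r^q .
\]
Take disjoint copies $V_0,\dots,V_k$ of $[r]^q$. The edge sets $E_1$ from $V_0$ to $V_1$ and $E_k$ from $V_{k-1}$ to $V_k$ join equal words. For $\ell\in[q]$, the set $E_{\ell+1}$ joins a word in $V_\ell$ to each word in $V_{\ell+1}$ that agrees with it outside coordinate $\ell$. The graph has at most $2n$ vertices and $qNr+2N\le n$ edges. We identify $E=E_1\cup\dots\cup E_k$ with a subset of $[n]$ and fill the other columns with loops of weight zero.

For $a\in E_1$ and $b\in E_k$, exactly one path starts with $a$ and ends with $b$. Let $P_{ab}$ be the product of the weights of its $q$ inner edges. As a function of $\w=(w_i)_{i\in E}$, the quantity $W_k$ is the \emph{walk polynomial}
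\begin{equation}\label{eq:W}
W(\w)=\sum_{a\in E_1,\,b\in E_k}w_aw_bP_{ab}(\w).
\end{equation}

\begin{defi}[Hard distribution]
Let $K$ be a positive integer. Under $\cD_K$, the matrix $\X$ lists the graph above with independent weights uniform on $\{1/K,2/K,\dots,1\}$, and $t=W_k(\X)\pm K^{-k}$ with an independent uniform sign.
\end{defi}

\section{Depth Hierarchy of Transformers}\label{sec:main}

Our main theorem determines the depth that a narrow Transformer needs in order to compare $W_k$ with a threshold.

\begin{thm}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for all $n\ge k\ge3$.
\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1]$, there is a standard Transformer of depth $\lfloor k/2\rfloor+1$ and width $12$, with four heads per layer and weights bounded by $(n^k/\varepsilon)^C$, such that
\[
\TF(\X,t)=\mathbf 1[W_k(\X)>t]
\]
for every edge list $\X$ and every $t$ with $|W_k(\X)-t|\ge\varepsilon$.
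\item[(ii)] Let $1\le L\le k/2$, $A\ge1$, $K\ge n^{C(Ak)^4}$ and $m\le c\,k^{-3}n^{(k+1-2L)/k^2}$. Then every $\TF\in\cT_A(L,m)$ satisfies
\[
\mathbb E_{(\X,t)\sim\cD_K}\bigl|\TF(\X,t)-\mathbf 1[W_k(\X)>t]\bigr|\ge\frac12-\frac1n .
\]
\end{enumerate}
\end{thm}

The constant function $1/2$ has error $1/2$. If the output is read as the probability of answering ``yes'', part (ii) says that the answer is correct with probability at most $1/2+1/n$. Taking $k=2L+1$, the least permitted $K$, and $\varepsilon=K^{-k}$ gives the hierarchy.

\begin{cor}\label{cor:hier}
For all $L,A\ge1$ and $n\ge2L+1$, there is a standard Transformer $\TF^*$ of depth $L+1$, width $12$ and weights $n^{O(A^4L^5)}$ with the following property. Its output is a uniform bit under $\cD_K$, and any $\TF\in\cT_A(L,m)$ with $\mathbb E|\TF-\TF^*|<1/2-1/n$ has
\[
m>c\,(2L+1)^{-3}\,n^{2/(2L+1)^2}.
\]
\end{cor}

We next return to the class studied in \cite{Tak25}. Let $d=48J+1$ with $J\ge1$, and write a column of $\X\in[0,1]^{d\times n}$ as $(\bm u_i,\bm v_i,w_i)$ with $\bm u_i,\bm v_i\in[0,1]^{24J}$. With $\tau=12kJ$, define
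\[
f_{k,d}(\X)=\frac1{n^k}\sum_{i_1,\dots,i_k\in[n]}w_{i_1}\cdots w_{i_k}\prod_{\ell=1}^{k-1}\left(\frac{\langle\bm v_{i_\ell},\bm u_{i_{\ell+1}}\rangle}{24J}\right)^{\tau}.
\]
This polynomial is column-symmetric, has positive coefficients and degree at most $k^2d$, and has maximum $1$ on the cube.

\begin{thm}\label{th:poly}
There are absolute constants $c,C>0$ such that the following holds for all $k\ge3$ and $d=48J+1$.
\begin{enumerate}
\item[(i)] For every $n$, standard Transformers of depth $\lfloor k/2\rfloor+1$ and width $2kd$ approximate $f_{k,d}$ uniformly on $[0,1]^{d\times n}$ to any accuracy.
\item[(ii)] Let $n=2^J$, $1\le L\le k/2$, $A\ge1$ and $m\le c\,k^{-3}2^{d/(49k^2)}$. Then every $\TF\in\cT_A(L,m)$ satisfies
\[
\max_{\X\in[0,1]^{d\times n}}|\TF(\X)-f_{k,d}(\X)|\ge2^{-CA^4k^5d}.
\]
\end{enumerate}
\end{thm}

For these polynomials, additional attention layers therefore remove the exponential width of \cite{Tak25}. On the other hand, at exponentially small error no fixed depth removes it for all column-symmetric polynomials, even with weights doubly exponential in $d$.

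\subsection{Examples}

\begin{ex}
For $k=5$, three layers of width $12$ suffice, whereas two layers need width $\Omega(n^{2/25})$. In general the required depth is linear in $k$. In contrast, following $k$ pointers takes depth $O(\log k)$ by pointer doubling \cite{San24b}. Theorem~\ref{th:main} shows that narrow Transformers have no such shortcut for sums over weighted walks.
\end{ex}

\begin{ex}
The obstruction in Theorem~\ref{th:main} is the width, and not an inability of the FNNs to do the arithmetic. With width $n+1$, column $i$ can write $w_i$ in coordinate $i$, and one uniform head delivers all weights to the readout column. An FNN of depth $O(k)$ with $O(n)$ units then evaluates \eqref{eq:W} exactly and compares it with $t$.
\end{ex}

\section{Proof Outline}\label{sec:outline}

For the lower bounds we fix all entries of the input except $\w\in\R^E$ and $t$. A network then becomes a function on $\R^E\times\R$. We abbreviate
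\[
\alpha=(k+1-2L)/k^2 .
\]

\subsection{Spline Transformers and Pairwise Networks}
Put $\rho_1(x)=e^{\min(x,0)}$ and $\rho_2(x)=1/\max(x,1)$. The attention weights in \eqref{eq:attn} can be written as
\begin{equation}\label{eq:softmax}
e_{ij}\,\rho_2\Bigl(\sum_{j'}e_{ij'}\Bigr),\qquad e_{ij}=\rho_1(z_{ij}-\bar z_i),\qquad \bar z_i=\max_j z_{ij}.
\end{equation}

\begin{defi}[Spline Transformer]
A \emph{spline Transformer} is a network as in Definition~\ref{def:general}, in which the activations and the functions $\rho_1,\rho_2$ in \eqref{eq:softmax} are replaced by splines. No bound is placed on its weights or on the size of its FNNs. It computes a continuous function $F:\R^E\times\R\to\R$.

We say that $F$ has \emph{complexity} $M\ge k$ if, for every polynomial map $\pi:\R^2\to\R^E\times\R$ of degree at most $k$, there is a list of at most $M$ polynomials of degree at most $M$ such that $F\circ\pi$ agrees with one of them at each point of $\R^2$.
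\end{defi}

\begin{defi}[Pairwise network]
A \emph{pairwise network} of depth $L$ and dimension $\nu$ is a function
\[
F=\psi(\s_\star^L),\qquad \s_i^\ell=\sum_{j=1}^{n+1}\phi_{ij}^\ell(\s_i^{\ell-1},\s_j^{\ell-1})\in\R^\nu\quad(\ell\in[L]),
\]
where $\psi$ and the $\phi^\ell_{ij}$ are arbitrary real-analytic maps. The initial states are the scalars $\s_i^0=w_i$ for $i\in E$, $\s^0_\star=t$, and $\s_i^0=0$ otherwise.
\end{defi}

\subsection{Summary of the Proof}
The four steps are listed in Table~\ref{tab}.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|l}
Step & Section & Tool\\ \hline\hline
Construction & \ref{sec:upper} & Finite differences of heads\\
Reduction to splines & \ref{sec:spline} & Counting sign patterns\\
Level sets of pairwise networks & \ref{sec:alg} & Products of Hessian entries\\
From classification to derivatives & \ref{sec:cross} & B\'ezout's theorem
\end{tabular}
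\medskip
\caption{Steps of the proof.}\label{tab}
\end{table}

First, we construct the narrow networks.

\begin{prop}\label{pr:upper}
Let $\varepsilon\in(0,1]$. There are standard Transformers of depth $\lfloor k/2\rfloor+1$ whose readout column, after the last attention layer, contains $t$, a zero coordinate, and a uniform $\varepsilon/2$-approximation of
\begin{enumerate}
\item[(a)] $W_k$ on edge lists, with width $12$, four heads and weights $(n^k/\varepsilon)^{O(1)}$;
\item[(b)] $f_{k,d}$ on $[0,1]^{d\times n}$, with width $2kd$.
\end{enumerate}
\end{prop}

Second, we replace a general Transformer by a spline Transformer. The complexity depends on the weights only through their logarithm.

\begin{prop}\label{pr:spline}
Let $A\ge A_0$, $L\le k$ and $d,m,k\le n$. For every $\TF\in\cT_A(L,m)$ there is a spline Transformer $F$ of depth $L$, width $m$ and complexity $M=n^{O(A^4k^3)}$ such that $|F-\TF|\le2^{-n^A}$ whenever all input entries lie in $[-4n^2,4n^2]$.
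\end{prop}

The third step is the core of the argument. A level set of a small pairwise network cannot resemble the graph of $W$ to order $k$, even at one point.

\begin{prop}\label{pr:alg}
Let $r\ge k$ and $1\le L\le k/2$. Let $F$ be a pairwise network of depth $L$ and dimension $\nu$ with $\partial_tF(\w^0,t^0)\ne0$. Let $t=g(\w)$ describe the level set of $F$ through $(\w^0,t^0)$ near that point. Let $g_k$ be the homogeneous part of degree $k$ of the Taylor series of $g(\w^0+\cdot\,)$. If $\|g_k-W\|_1\le1/(2k^2n)$, then $\nu\ge c_1k^{-2}n^{\alpha}$.
\end{prop}

Fourth, we deduce that a level set of a narrow spline Transformer rarely passes close to the graph of $W$.

\begin{prop}\label{pr:cross}
Let $r\ge k$ and $1\le L\le k/2$. Let $F$ be a spline Transformer of depth $L$, width $m\le c_2k^{-3}n^\alpha$ and complexity $M$. Let $f$ be a homogeneous polynomial of degree $k$ with $\|f-W\|_1\le1/(4k^2n)$, and let $0<\varepsilon\le(nM)^{-5k^2}$. Then for almost every $\lambda\in\R$, the set
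\[
\Omega_\lambda=\bigl\{\w\in[0,1]^E:\ F(\w,f(\w)+\varepsilon)<\lambda<F(\w,f(\w)-\varepsilon)\bigr\}
\]
has volume at most $1/(2n)$.
\end{prop}

\section{Proof of Proposition \ref{pr:upper}}\label{sec:upper}

\subsection{Splitting a Walk at its Middle Edge}
Both $W_k$ and $n^kf_{k,d}$ have the form
\[
S=\sum_{i_1,\dots,i_k}w_{i_1}\Gamma_{i_1i_2}w_{i_2}\cdots\Gamma_{i_{k-1}i_k}w_{i_k},\qquad \Gamma_{ij}\in[0,1].
\]
Let $k_1=\lfloor k/2\rfloor$ and $k_2=k-1-k_1\le k_1$. Starting from $y_i^0=\bar y_i^0=1$, we have
\begin{equation}\label{eq:streams}
S=\sum_{j\le n}y_j^{k_1}w_j\bar y_j^{k_2},\quad\text{where}\quad
y_i^\ell=\sum_{j\le n}\Gamma_{ji}w_jy_j^{\ell-1},\quad
\bar y_i^\ell=\sum_{j\le n}\Gamma_{ij}w_j\bar y_j^{\ell-1}.
\end{equation}
The first $k_1$ layers run both recursions, and the last layer evaluates $S$.

Let $\chi_i$ be the input coordinate that equals $1$ on data columns and $0$ on the readout column. The embedding keeps the $d+2$ input coordinates. It adds a constant $1$, two coordinates $y_i=\bar y_i=\chi_i$, and two scratch coordinates equal to zero. The dimension is $d+7$, which is $12$ in case (a).

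Suppose that a head has score $z_{ij}-\log R$ and scalar value $y_j$ for $j\le n$, and has score and value zero at $j=\star$. Then $R$ times its output is
\begin{equation}\label{eq:sink}
\frac{\sum_{j\le n}e^{z_{ij}}y_j}{1+R^{-1}\sum_{j\le n}e^{z_{ij}}}.
\end{equation}
For large $R$ this is close to the unnormalized sum.

\subsection{Construction for Edge Lists}
Let $\eta>0$ be small, $\beta=\log(1/\eta)$ and $R=\eta^{-3}$. To update $y$, use two heads indexed by $\theta\in\{0,1\}$, with value $y_j$, output weight $(-1)^{1-\theta}R/\eta$, and score
\[
-\beta(\chi_iv_j^2-2u_iv_j+u_i^2\chi_j)+\theta\eta\chi_iw_j-\chi_i\chi_j\log R .
\]
This score is bilinear in the two columns, and it vanishes if $i=\star$ or $j=\star$. Apart from the denominators in \eqref{eq:sink}, a data column $i$ receives
\[
\sum_{j\le n}e^{-\beta(v_j-u_i)^2}\,\frac{e^{\eta w_j}-1}{\eta}\,y_j .
\]
At the readout column both heads attend uniformly and cancel exactly, so $y_\star$ remains zero. Two more heads treat $\bar y$ in the first $k_2$ layers, with $u$ and $v$ interchanged. The results are written to the scratch coordinates. The feed-forward layer moves them into $y,\bar y$ and clears the scratch coordinates. This takes at most eight hidden units, since $x=\ReLU(x)-\ReLU(-x)$.

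The last layer has four heads indexed by $\theta_1,\theta_2\in\{0,1\}$. Their query is the constant coordinate and their score is $\eta(\theta_1w_j+\theta_2\bar y_j)-\chi_j\log R$. Their value is $y_j$ and their output weight is $(-1)^{\theta_1+\theta_2}R/\eta^2$. Apart from the denominators, one scratch coordinate of the readout column receives
\[
\sum_{j\le n}y_j\,\frac{e^{\eta w_j}-1}{\eta}\,\frac{e^{\eta\bar y_j}-1}{\eta}.
\]

The exact quantities in \eqref{eq:streams} are at most $n^k$. Suppose that the computed ones are bounded by $V=2n^k$ and that $\eta\le1/V$. In each layer, the denominators, the finite differences and the terms with $v_j\neq u_i$ contribute an error $O(\eta n^2V^3)$. Earlier errors are multiplied by at most $n$ in the first $k_1$ layers, and by $O(nV)$ in the last. By induction all errors are at most $\eta n^{O(k)}$. Taking $\eta=\varepsilon n^{-C_0k}$ preserves the bound $V$ and gives error at most $\varepsilon/2$. All weights are $O(\eta^{-5})$, which proves (a).

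\subsection{Construction for $f_{k,d}$}
Here $\Gamma_{ij}=\xi_{ij}^\tau$, where $\xi_{ij}=\langle\bm v_i,\bm u_j\rangle/(24J)$ is bilinear. As $\eta\to0$,
\[
\eta^{-\tau-1}(e^{\eta\xi_{ji}}-1)^\tau(e^{\eta\chi_i w_j}-1)\longrightarrow\Gamma_{ji}w_j
\]
uniformly on data columns. The left side is a combination of $2(\tau+1)$ exponentials of bilinear scores, with coefficients summing to zero. We use one head \eqref{eq:sink} for each, with $R=\eta^{-\tau-2}$. These heads again cancel at the readout column. The rest of the construction is unchanged, except that the last output weights are divided by $n^k$. The error tends to zero with $\eta$, and the width is $\max(d+7,4\tau+4)\le2kd$. This proves (b). \qed

\section{Proof of Proposition \ref{pr:spline}}\label{sec:spline}

\subsection{Approximation Error}
By \eqref{eq:softmax} and Lemma~\ref{lem:adm}, $\TF$ is a circuit of affine gates, products, maxima and $A$-admissible activations. It has depth $\Delta=O(Ak)$ and $U=n^{O(A)}$ nodes, including the inputs. Let $\Lambda=8An^2U2^{n^A}$. By induction, values at depth $j$ are bounded by $\Lambda^{2^j}$. Put
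\[
V=\Lambda^{2^\Delta},\qquad T=\lceil n^A+\Delta\log_2(4V)\rceil,
\]
so that $\log T=O(Ak\log n)$. Define $F$ by replacing each activation with its spline for this $T$.

Suppose that the arguments of a gate have error at most $\delta\le1$. Then they lie in $[-V-1,V+1]\subset[-2^T,2^T]$, and the gate has error at most $3V\delta+2^{-T}$. Hence the error at depth $j$ is at most $(4V)^j2^{-T}\le2^{-n^A}$.

\subsection{Number of Polynomial Pieces}
We use Warren's theorem \cite{War68} in the form given in \cite{Gol95}: for $S\ge2$, any $S$ polynomials of degree at most $D$ on $\R^2$ realize at most $(4eSD)^2$ sign vectors in $\{-,0,+\}^S$.

Fix $\pi$. A \emph{branch} up to depth $j$ selects a piece for every spline and an argument for every maximum of depth at most $j$. It turns all these gates into polynomials on $\R^2$ of degree at most $D=kT^{A\Delta}$. Each point of $\R^2$ determines a branch, where ties are broken in favor of the first choice.

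Given the branch up to depth $j$, the choices at depth $j+1$ are determined by the signs of at most $S=U^2+UT^A$ polynomials. These are the differences of two gates and the differences of a gate and a breakpoint. Therefore at most $M=\lceil(4eSD)^{2\Delta}\rceil$ branches occur. Finally, $M\ge D\ge k$ and $\log M=O(A\Delta^2\log T)=O(A^4k^3\log n)$. \qed

\section{Proof of Proposition \ref{pr:alg}}\label{sec:alg}

Write $\partial_i$ for the derivative with respect to $\s_i^0$, so that $\partial_\star=\partial_t$. Let $\bm\omega_i^\ell\in\R^\nu$ be the gradient of the output with respect to $\s_i^\ell$, where the output is regarded as a function of the states of layer $\ell$. The \emph{record} of column $i$ is
\[
\bm\zeta_i=\bigl(\s_i^0,\dots,\s_i^L,\ \bm\omega_i^1,\dots,\bm\omega_i^L,\ \partial_i\s_\star^L,\ \partial_iF,\ \partial_i\partial_\star F\bigr),
\]
evaluated at $(\w,g(\w))$. It is an analytic function of $\w$ near $\w^0$, with $\mu\le(k+4)\nu$ coordinates.

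Call $B=E_1\cup E_k\cup\{\star\}$ the set of \emph{boundary columns}, so that $|B|\le3N$. A function of $\w$ is \emph{$p$-local} if, near $\w^0$, it is a finite sum of terms $\Phi((\bm\zeta_i)_{i\in I\cup B})$ with $\Phi$ analytic and $|I|\le p$. Both $\Phi$ and $I\subset[n]$ may vary from term to term, and the number of terms is unrestricted. From now on,
\[
p=\max(2L-3,0)\le q-1 .
\]

\subsection{Structure of the Hessian}

\begin{lem}\label{lem:hess}
For all $a\in E_1$ and $b\in E_k$, the function $\partial_a\partial_bg$ is $p$-local.
\end{lem}

\begin{proof}
We first claim that $\partial_a\s_i^\ell$ is a sum of terms, each an analytic function of the states of a set $I$ of columns with
\begin{equation}\label{eq:first}
\{a,i\}\subset I,\qquad |I|\le\ell+1 .
\end{equation}
For $\ell=0$, the derivative is $1$ if $i=a$ and is an empty sum otherwise. For $\ell\ge1$,
\[
\partial_a\s_i^\ell=\sum_jD\phi_{ij}^\ell(\s_i^{\ell-1},\s_j^{\ell-1})\,\bm d_{a,ij}^{\ell-1},
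\qquad \bm d_{a,ij}^{\ell-1}=(\partial_a\s_i^{\ell-1},\partial_a\s_j^{\ell-1}).
\]
Each term of $\bm d_{a,ij}^{\ell-1}$ already involves $i$ or $j$, so at most one column is added. This proves the claim, and the same holds for $b$.

Next put $R_\ell=\sum_i\langle\bm\omega_i^\ell,\partial_a\partial_b\s_i^\ell\rangle$, so that $R_0=0$. The chain rule gives
\begin{align}
\partial_a\partial_bF&=D^2\psi(\s_\star^L)[\partial_a\s_\star^L,\partial_b\s_\star^L]+R_L,\label{eq:top}\\
R_\ell-R_{\ell-1}&=\sum_{i,j}\Bigl\langle\bm\omega_i^\ell,\ D^2\phi_{ij}^\ell(\s_i^{\ell-1},\s_j^{\ell-1})[\bm d_{a,ij}^{\ell-1},\bm d_{b,ij}^{\ell-1}]\Bigr\rangle .\label{eq:layer}
\end{align}
The first term of \eqref{eq:top} is a function of $\bm\zeta_a,\bm\zeta_b,\bm\zeta_\star$, so it is $0$-local.

Expand \eqref{eq:layer} using \eqref{eq:first}. Each resulting term depends on the records of $\{i,j\}\cup I_a\cup I_b$, where $I_a\ni a$ and $I_b\ni b$ each have at most $\ell$ elements and each meet $\{i,j\}$. The union has at most $2\ell$ columns, including the two boundary columns $a$ and $b$. If $\ell<L$, at most $2L-4$ of its columns lie outside $B$. If $\ell=L$, then $\bm\omega_i^L=0$ unless $i=\star$. The union then contains three boundary columns, and at most $2L-3$ others. (For $L=1$ there is no such term.) Hence $\partial_a\partial_bF$ is $p$-local.

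Finally, differentiate the identity $F(\w,g(\w))=\text{const}$, writing derivatives as subscripts:
\[
g_a=-\frac{F_a}{F_t},\qquad g_{ab}=-\frac{F_{ab}+F_{at}g_b+F_{bt}g_a+F_{tt}g_ag_b}{F_t}.
\]
Every derivative of $F$ here other than $F_{ab}$ is a coordinate of $\bm\zeta_a$, $\bm\zeta_b$ or $\bm\zeta_\star$, and $F_t\neq0$. Thus $g_{ab}$ is $p$-local.
\end{proof}

\subsection{Products of Hessian Entries}
Let $H_{ab}=\partial_a\partial_bg_k$. This is the homogeneous part of degree $q$ of the Taylor series of $\partial_a\partial_bg$. Let $\mathcal H$ be the linear span of all products of $N$ of the polynomials $H_{ab}$, with $a\in E_1$ and $b\in E_k$. We bound its dimension from both sides.

\begin{lem}\label{lem:up}
$\dim\mathcal H\le\bigl(e^{3q}r^p\bigr)^N\bigl(e(k+1)\mu\bigr)^{qN}$.
\end{lem}

\begin{proof}
Call the homogeneous Taylor parts of degrees $1,\dots,q$ of the coordinates of $\bm\zeta_i$ the \emph{atoms} of column $i$. Each column has $q\mu$ atoms. Expand each $\Phi$ from Lemma~\ref{lem:hess} in powers of $\bm\zeta_i-\bm\zeta_i(\w^0)$. Since atoms have positive degree, $H_{ab}$ is a linear combination of products of at most $q$ atoms, each product using at most $p$ columns outside $B$.

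Consequently, $\mathcal H$ is spanned by products of at most $qN$ atoms that use at most $pN$ columns outside $B$. To count them, first choose $pN$ columns from $[n]$. Then choose a monomial of degree at most $qN$ in the at most $(p+3)Nq\mu$ atoms of these columns and of $B$. This gives
\[
\dim\mathcal H\le\binom n{pN}\binom{(p+3)Nq\mu+qN}{qN}.
\]
We use $\binom xy\le(ex/y)^y$. The second factor is at most $(e(p+4)\mu)^{qN}$, and $p+4\le k+1$. The first factor is $1$ if $p=0$. Otherwise, $r\ge k$ gives $n<k(r+1)^{k-1}\le ekNr$, and $(k/p)^p\le e^{k-p}$ gives
\[
\binom n{pN}\le\Bigl(\frac{e^2kr}{p}\Bigr)^{pN}\le\bigl(e^{k+p}r^p\bigr)^N .
\]
Since $k+p\le2q+1\le3q$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:low}
$\dim\mathcal H\ge(r/e)^{qN}$.
\end{lem}

\begin{proof}
Each of $E_2,\dots,E_{k-1}$ is a disjoint union of $N/r$ complete bipartite graphs with $r$ vertices on each side. So there are $(r!)^{qN/r}\ge(r/e)^{qN}$ ways to choose a perfect matching in every one of these $q$ layers.

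A choice $\mathfrak m$ forms $N$ disjoint paths, which join each $a\in E_1$ to some $\mathfrak m(a)\in E_k$. The monomial $P_{\mathfrak m}=\prod_aP_{a,\mathfrak m(a)}$ is the product of the variables of the chosen edges. Different choices therefore give different monomials.

Let $H_{\mathfrak m}=\prod_aH_{a,\mathfrak m(a)}\in\mathcal H$. By \eqref{eq:W} we have $\partial_a\partial_bW=P_{ab}$, so $\|H_{ab}-P_{ab}\|_1\le k^2\|g_k-W\|_1\le1/(2N)$. Hence
\[
\|H_{\mathfrak m}-P_{\mathfrak m}\|_1\le\Bigl(1+\frac1{2N}\Bigr)^N-1\le\sqrt e-1<1 .
\]
If $\sum x_{\mathfrak m}H_{\mathfrak m}=0$, then
\[
\sum|x_{\mathfrak m}|=\Bigl\|\sum x_{\mathfrak m}(P_{\mathfrak m}-H_{\mathfrak m})\Bigr\|_1\le(\sqrt e-1)\sum|x_{\mathfrak m}|,
\]
so all $x_{\mathfrak m}$ vanish. Thus the $H_{\mathfrak m}$ are linearly independent.
\end{proof}

Comparing Lemmas~\ref{lem:up} and~\ref{lem:low} and taking $qN$-th roots, we obtain
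\[
(k+4)\nu\ge\mu\ge\frac{r^{(q-p)/q}}{e^5(k+1)} .
\]
Since $k^{1/(k-1)}\le2$, we have $r\ge\frac14n^{1/(k-1)}$. The resulting exponent of $n$ is $\frac{k+1-2L}{(k-1)(k-2)}$ if $L\ge2$, and $\frac1{k-1}$ if $L=1$. Both are at least $\alpha$, which proves Proposition~\ref{pr:alg}. \qed

\section{Proof of Proposition \ref{pr:cross}}\label{sec:cross}

\subsection{Local Form of a Spline Transformer}

\begin{lem}\label{lem:local}
There is a closed semialgebraic null set $\Sigma\subset\R^E\times\R$ with the following property. Near each point outside $\Sigma$, $F$ is a polynomial. At that point, its derivatives of order at most $k$ equal those of a pairwise network of depth $L$ and dimension $(2k+4)m$.
\end{lem}

\begin{proof}
Partition $\R^E\times\R$ according to the branch, as in Section~\ref{sec:spline}. There are finitely many parts and each is semialgebraic. Let $\Sigma$ be the union of their boundaries.

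Near a point outside $\Sigma$, every FNN is a polynomial. For every head, $\bar z_i=z_{i,j(i)}$ for a fixed index $j(i)$, and $e_{ij}=Q_{ij}(z_{ij}-\bar z_i)$ for a fixed polynomial $Q_{ij}$. Let $\bar z_i^0$ be the value of $\bar z_i$ at the point, and replace $e_{ij}$ by
\[
\sum_{l=0}^k\frac{(\bar z_i^0-\bar z_i)^l}{l!}\,Q_{ij}^{(l)}(z_{ij}-\bar z_i^0).
\]
By Taylor's theorem, this preserves the derivatives of order at most $k$ of each layer at the point, and hence those of $F$. The new state of column $i$ is now a polynomial in $\h_i$ and in the following quantities, taken over all heads:
\[
\bar z_i,\qquad\sum_jQ_{ij}^{(l)}(z_{ij}-\bar z_i^0)\,(1,\bm W_V\h_j)\quad(0\le l\le k).
\]
Each of these, and $\h_i$ itself, has the form $\sum_j\phi_{ij}(\h_i,\h_j)$. We collect them in $\s_i^\ell$, and absorb the polynomial that recovers the new state into the next maps $\phi^{\ell+1}$, or into $\psi$. There are at most $m$ heads, so the dimension is at most $2m+2(k+1)m$.
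\end{proof}

Call $(\w,t)$ \emph{regular} if it lies outside $\Sigma$ and $\partial_tF(\w,t)\ne0$. For almost every $\w$, the fiber of $\Sigma$ is finite, and $F(\w,\cdot)$ is a polynomial on each complementary interval. Then $F(\w,\cdot)$ takes only finitely many values at points that are not regular. By Fubini's theorem, almost every $\lambda$ has the following property:
\begin{equation}\label{eq:generic}
\text{for almost every $\w$, all solutions of $F(\w,t)=\lambda$ are regular.}
\end{equation}
Fix such a $\lambda$.

\subsection{Derivatives of the Level Set}
Put
\[
G(\w,\sigma)=F(\w,f(\w)+\varepsilon\sigma),\qquad R=(nM)^{4k}.
\]
Near a regular solution, the equation $G=\lambda$ defines an analytic function $\sigma=\gamma(\w)$. Consider the nonzero directions $\bm\delta\in\mathbb Z_{\ge0}^E$ with $\|\bm\delta\|_1\le k$. There are at most $(n+1)^k$ of them. Call $\w\in[0,1]^E$ \emph{bad for $\bm\delta$} if there is a regular solution $(\w,\sigma)$ with $|\sigma|\le1$ at which $|\partial_{\bm\delta}^k\gamma|>R^k$. The bad points form a semialgebraic set.

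Fix a line $\w'+x\bm\delta$, and apply the definition of complexity to
\[
\pi(x,\sigma)=\bigl(\w'+x\bm\delta,\ f(\w'+x\bm\delta)+\varepsilon\sigma\bigr).
\]
Near a regular solution, $F\circ\pi$ is a polynomial. It must be identical to a member $Q$ of the list, because an open set is not covered by finitely many proper algebraic sets. Lemma~\ref{lem:curve}, applied to each $Q-\lambda$, shows that the bad values of $x$ have measure at most $4k^2M^3/R$.

The projection of the unit cube along $\bm\delta$ has volume $\|\bm\delta\|_1/\|\bm\delta\|_2$, and arc length on the line is $\|\bm\delta\|_2\,dx$. So the points that are bad for $\bm\delta$ have volume at most $4k^3M^3/R$. Since $3\le k\le n$, all bad points together have volume at most
\[
4k^3M^3(n+1)^k/R\le1/(2n).
\]

Suppose that $\Omega_\lambda$ has larger volume. Then it contains a point $\w^0$ that is not bad and at which all solutions are regular, by \eqref{eq:generic}. By continuity, $G(\w^0,\sigma^0)=\lambda$ for some $\sigma^0\in(-1,1)$. The corresponding $\gamma$ satisfies $|\partial_{\bm\delta}^k\gamma(\w^0)|\le R^k$ for all our directions. Let $\bm\delta_I=\sum_{l\in I}\bm e_{i_l}$, where $\bm e_i$ is a standard basis vector. The polarization identity
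\[
\partial_{i_1}\cdots\partial_{i_k}\gamma=\frac1{k!}\sum_{\emptyset\ne I\subset[k]}(-1)^{k-|I|}\,\partial_{\bm\delta_I}^k\gamma
\]
shows that the Taylor part $\gamma_k$ of degree $k$ satisfies $\|\gamma_k\|_1\le n^k2^kR^k/(k!)^2\le(nR)^k$.

The level set of $F$ is the graph of $g=f+\varepsilon\gamma$. As $f$ is homogeneous of degree $k$, we have $g_k=f+\varepsilon\gamma_k$, and therefore
\[
\|g_k-W\|_1\le\frac1{4k^2n}+n^k(nM)^{-k^2}\le\frac1{2k^2n}.
\]
The polynomial $g_k$ depends only on the derivatives of $F$ of order at most $k$ at the point. Lemma~\ref{lem:local} and Proposition~\ref{pr:alg} now give $(2k+4)m\ge c_1k^{-2}n^\alpha$. With $c_2=c_1/4$, this contradicts the bound on $m$. \qed

\section{Combining Pieces to Prove Theorems \ref{th:main} and \ref{th:poly}}\label{sec:combine}

Theorem~\ref{th:poly}(i) is Proposition~\ref{pr:upper}(b). For Theorem~\ref{th:main}(i), let $\widetilde W$ be the approximation in Proposition~\ref{pr:upper}(a) and put $x=(\widetilde W-t)/\varepsilon$. Then $|x|\ge1/2$, and $x$ has the sign of $W_k-t$. The last feed-forward layer writes $\ReLU(x+1/2)-\ReLU(x-1/2)$ to the zero coordinate, which is the required output.

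For the lower bounds, take $c=\min(1,c_2/2)$. The class $\cT_A$ grows with $A$. At the cost of increasing $C$, we may thus assume that $A$ exceeds any given absolute constant. We may also assume that $r\ge k$. Otherwise $n^\alpha\le n^{1/(k-1)}<4k$, and the hypotheses force $m<1$. For Theorem~\ref{th:poly} this uses $2^{d/(49k^2)}\le n^{1/k^2}\le n^\alpha$.

\subsection{Lower Bound in Theorem \ref{th:main}}
Let $F$ and $M$ be given by Proposition~\ref{pr:spline}. For large $C$ we have $K\ge(nM)^{5k}$. Hence Proposition~\ref{pr:cross} applies with $f=W$ and $\varepsilon=K^{-k}$.

We first pass from volume to the grid. On a line parallel to a coordinate axis, $G(\cdot,1)$ is continuous and agrees at each point with one of $M$ polynomials of degree at most $M$. A boundary point of $\{G(\cdot,1)<\lambda\}$ is a limit of points where $G(\cdot,1)=Q<\lambda$ for one such $Q$. It is therefore a root of the nonzero polynomial $Q-\lambda$. The same reasoning applies to $\{G(\cdot,-1)>\lambda\}$.

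Thus, on the line, the indicator of $\Omega_\lambda$ is constant on all but $2M^2$ of the intervals $((j-1)/K,j/K]$. Round the coordinates of a uniform point of the cube up to the grid, one at a time. For almost every $\lambda$, this gives
\[
\Pr_{\cD_K}[\w\in\Omega_\lambda]\le\frac1{2n}+\frac{2nM^2}K\le\frac1n .
\]

If $\lambda\in(0,1)$ and $\w\notin\Omega_\lambda$, then $\lambda\le G(\w,1)$ or $\lambda\ge G(\w,-1)$. Consequently,
\[
|G(\w,1)|+|G(\w,-1)-1|\ge1-\int_0^1\mathbf 1[\w\in\Omega_\lambda]\,d\lambda .
\]
The left side is twice the mean error of $F$ over the two thresholds $W(\w)\pm\varepsilon$. Taking expectations, $F$ has error at least $1/2-1/(2n)$. On the support of $\cD_K$ all entries are bounded by $4n^2$, so $|F-\TF|\le2^{-n^A}\le1/(2n)$. This proves Theorem~\ref{th:main}(ii). \qed

\subsection{Lower Bound in Theorem \ref{th:poly}}
The hypothesis with $m\ge1$ gives $n\ge k^{3k^2}$, and in particular $d\le n$. By Hoeffding's inequality, a Hamming ball of radius $3J$ contains at most an $e^{-3J/2}\le n^{-2}$ fraction of $\{0,1\}^{12J}$. A greedy choice therefore yields $2n$ words at mutual distance at least $3J$.

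Assign distinct words $\bm z$ to the vertices of the graph of Section~\ref{sec:walk}. Encode the endpoints of each edge as $(\bm z,\bm 1-\bm z)$. Then $\langle\bm v_i,\bm u_j\rangle/(24J)$ equals $1/2$ if edge $j$ starts where edge $i$ ends, and is at most $3/8$ otherwise. On these inputs $f_{k,d}=\kappa f(\w)$, where $\kappa=n^{-k}2^{-\tau(k-1)}\ge n^{-12k^2}$ and $f$ is homogeneous of degree $k$ with
\[
\|f-W\|_1\le n^k(3/4)^\tau\le n^{-3k}\le1/(4k^2n).
\]

Let $F$ and $M$ be given by Proposition~\ref{pr:spline}, and put $\varepsilon=(nM)^{-5k^2}$. Then $\kappa\varepsilon/4\ge n^{-O(A^4k^5)}$. This exceeds $2^{-n^A}$, because $k\le n$ and $A$ is large.

Suppose that $\TF$ has uniform error at most $\kappa\varepsilon/4$. Then $|F(\w,0)/\kappa-f(\w)|\le\varepsilon/2$ on $[0,1]^E$. The function $F'(\w,t)=F(\w,0)/\kappa-t$ is a spline Transformer of depth $L$, width $m+1\le2m$ and complexity $M$, with $t$ carried in one extra coordinate. For $F'$, the set $\Omega_\lambda$ is the whole cube whenever $|\lambda|<\varepsilon/2$. This contradicts Proposition~\ref{pr:cross}. Since $n\le2^d$, Theorem~\ref{th:poly}(ii) follows. \qed

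\section{Discussions}\label{sec:disc}

\subsection{Numerical Tokens vs.\ Boolean Tokens}
For fixed $k$ and $A$, Theorem~\ref{th:main} concerns a finite problem on $O(\log n)$-bit numbers. The order of the quantifiers matters. The resources $A$ are fixed first, and the precision $K$ is chosen afterwards. The $K$ possible edge weights then outnumber the units of the FNNs, so the network cannot hold an embedding table for them. This is why the theorem avoids the barrier of \cite{Che24}. We prove nothing about Boolean tokens, and our argument yields no Boolean circuit lower bound.

Some restriction on the FNNs is necessary under exact arithmetic. With arbitrary column-wise maps, each column could write its weight in its own block of digits. One average would then carry the whole input to the readout column.

\subsection{Discussion on the Width}
The depth threshold in Theorem~\ref{th:main} is exact, but we do not know the optimal exponent of the width below it. All constants are absolute, so the depth may grow with $n$. For example, the bound in Corollary~\ref{cor:hier} exceeds every power of $\log n$ when $L=o(\sqrt{\log n/\log\log n})$. Likewise, $A$ may be polylogarithmic in $n$. This allows FNNs of quasipolynomial size and polylogarithmic depth, with inputs of polylogarithmic bit length.

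\subsection{Discussion on Positional Encoding}
The effect of positional encodings on the number of parameters is raised as a question in \cite{Tak25}. For walk polynomials they cannot save a layer at small width. The upper bound uses none, while the lower bound allows separate parameters for every column and every pair of columns. The limitation comes from the pairwise form of attention, and not from its symmetry.

\appendix

\section{Basic Mathematical Properties}

\begin{lem}\label{lem:adm}
ReLU, sigmoid, tanh, GELU, SiLU, $\rho_1$, $\rho_2$ and $\sqrt{\rho_2}$ are $A_0$-admissible for an absolute constant $A_0$.
\end{lem}

\begin{proof}
All these functions are Lipschitz, and ReLU is a spline. Each of the next five is affine up to an error $2^{-T-2}$ on each half-line outside an interval $[-O(T),O(T)]$. We cut this interval at the integers. The last two are constant on $(-\infty,1]$, and we cut $[1,2^T]$ at the powers of two.

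On each of the $O(T)$ bounded pieces, the function extends holomorphically to a Bernstein ellipse with a fixed parameter, where it is $O(T)$. Its truncated Chebyshev series of degree $O(T)$ therefore has error at most $2^{-T-2}$. Adding an affine function on each bounded piece, and a constant on each half-line, restores the exact values at the breakpoints. The result is a spline with error at most $2^{-T}$.
\end{proof}

\begin{lem}\label{lem:curve}
Let $Q(x,\sigma)$ be a real polynomial of degree at most $D$, and let $Z=\{Q=0,\ Q_\sigma\ne0\}$. Near each of its points, $Z$ is the graph of an analytic function of $x$. Let $\gamma^{(j)}:Z\to\R$ be the $j$-th derivative of this function. For $R>0$, the projection of
\[
\{z\in Z:\ |\gamma^{(0)}(z)|\le1,\ |\gamma^{(k)}(z)|>R^k\}
\]
to the $x$-axis has measure at most $4k^2D^2/R$.
\end{lem}

\begin{proof}
The set is covered by the sets $Z_j=\{|\gamma^{(j)}|\le R^j,\ |\gamma^{(j+1)}|>R^{j+1}\}$ for $0\le j<k$. Differentiation along $Z$ is the operator $\partial_x-(Q_x/Q_\sigma)\partial_\sigma$. Starting from $\gamma^{(0)}=\sigma$, induction gives $\gamma^{(j)}=\Pi_j/Q_\sigma^{2j}$ for a polynomial $\Pi_j$ of degree at most $2jD+1$.

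A point of $Z_j$ with $\gamma^{(j)}=y$ solves the system $Q=0$, $\Pi_j-yQ_\sigma^{2j}=0$. The Jacobian determinant of this system there is $\pm Q_\sigma^{2j+1}\gamma^{(j+1)}\neq0$. By B\'ezout's theorem, the number of such nondegenerate solutions is at most $D(2jD+1)\le2kD^2$. The change of variables $y=\gamma^{(j)}$ now gives
\[
R^{j+1}\int_{Z_j}|dx|\le\int_{Z_j}|\gamma^{(j+1)}|\,|dx|\le2R^j\cdot2kD^2 .
\]
Hence the projection of $Z_j$ has measure at most $4kD^2/R$. Summing over $j$ proves the lemma.
\end{proof}

\end{document}
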